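# Optimized Bandit Algorithms under Unknown Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn showed that KL-UCB, which attains the Lai–Robbins bound for independent Gaussian rewards, has polynomial expected regret under an arbitrarily small positive autocorrelation. We determine the optimal regret under serial dependence, and the price of not knowing the dependence. For stationary Gaussian rewards with any spectral density, a consistent algorithm must play an arm with gap $\Delta$ until the best linear estimate of its mean has variance $\Delta^2/(2\log T)$, and this many plays suffice. With memory parameter $d$, the optimal regret grows like $(\log T)^{1/(1-2d)}$, with an explicit constant. If the arms share their noise law, a single algorithm with no tuning input attains this bound, constant included. It does so over a nonparametric class that contains all stationary ARMA and fractional ARIMA noises and extends to the decay exponent at which consistency becomes impossible. If each arm has its own unknown noise law, there is a dichotomy. For a short-memory arm, ignorance costs a factor that must diverge, although it can diverge arbitrarily slowly. For a long-memory arm, it costs nothing.

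## 1. Introduction

In the multi-armed bandit (MAB) problem, a decision-maker repeatedly plays one of $K$ arms with unknown mean rewards, and incurs regret whenever the arm played is not the best. For independent rewards, the achievable regret is known exactly. With Gaussian rewards of variance $\sigma^2$, an arm whose mean is $\Delta$ below the best must be played about $2\sigma^2\log(T)/\Delta^2$ times in $T$ rounds (Lai and Robbins 1985). Algorithms that meet this bound, such as KL-UCB (Cappé et al. 2013), are called *optimized*.

Fan and Glynn (2025) showed how little margin such algorithms have. Their regret has a truncated Cauchy tail, the heaviest that is compatible with sub-polynomial expected regret. If the rewards follow an AR(1) process with any positive coefficient, the expected regret of Gaussian KL-UCB grows as a power of $T$. The remedy proposed there is to multiply exploration by $1+b$. This multiplies regret by $1+b$, protects only against a limited amount of dependence, and is proved to work, among dependent processes, for finite Markov chains.

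Two questions remain. What regret is achievable when rewards are serially dependent? Must the dependence be known in order to achieve it? We answer both for the model in which the rewards of each arm form a stationary Gaussian sequence.

Our first result is the analogue of the Lai–Robbins theorem. Let $v(n)$ be the variance of the best linear unbiased estimate of an arm's mean from $n$ consecutive rewards. Theorem 1 shows that the necessary and sufficient number of plays is given by
$$v(n)\approx \frac{\Delta^2}{2\log T},$$
and that consistent algorithms exist if and only if $v(n)\log n\to0$. No Markov or mixing assumption is made. The optimal regret can be much smaller than $\log T$, or larger than every power of $\log T$.

Our second result is that the dependence need not be known if it is common to the arms. Theorem 2 gives one algorithm that is optimized simultaneously for every noise in a large nonparametric class. In particular, it is optimized for independent rewards of every variance and for AR(1) rewards with every coefficient. The class includes the autocovariance $\log^{-\beta}(e+s)$ for every $\beta>1$, whereas at $\beta=1$ no algorithm is consistent even when the noise law is known. The Cauchy tail persists under dependence (Proposition 1). The two forms of fragility are therefore distinct: the heavy tail is forced by optimality, but sensitivity to a common mis-specification is not.

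Our third result concerns arms with different unknown noise laws. Here the answer depends on the memory of the arm, and the more strongly dependent case is the one in which adaptation is free (Theorems 3 and 4). For a spectral density behaving like $|\lambda|^{-2d}$ at the origin, the optimal number of plays of a sub-optimal arm is as follows. "Same" includes the leading constant.

| Memory | Known noise | Unknown, common | Unknown, arm-specific |
|---|---|---|---|
| $d<0$ | $C(\log T)^{1/(1-2d)}$ | same | any rate $\gg\log T$, but not $O(\log T)$ |
| $d=0$ | $C\log T$ | same | any rate $\gg\log T$, but not $O(\log T)$ |
| $0<d<1/2$ | $C(\log T)^{1/(1-2d)}$ | same | same |

All results are asymptotic for a fixed environment, and the algorithms are tuned for the proofs rather than for short horizons. The upper bounds in the last column also hold for non-Gaussian linear processes. We claim optimality only for Gaussian noise.

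Section 2 gives the model. Section 3 treats known noise, Section 4 common unknown noise, and Section 5 arm-specific unknown noise. Theorems 1–4 are proved in Appendices A–D, respectively.

### 1.1. Related Work

Exact regret constants under dependence are known for parametrized Markov models (Anantharam et al. 1987, Graves and Lai 1997, Moulos 2020). For unknown Markov or mixing dynamics, Tekin and Liu (2012) and Grünewälder and Khaleghi (2019) obtain regret bounds from algorithms tuned with a bound on the strength of the dependence. These results do not cover long memory. We know of no earlier algorithm that attains an exact constant over a nonparametric class of dependence structures.

Work following Fan and Glynn (2025) has largely concerned independent noise. Simchi-Levi et al. (2023) determine the order of the trade-off between expected regret and tail risk. Panda and Agrawal (2026) bound the regret tail of optimized algorithms in nonparametric models. Earlier, Ashutosh et al. (2021) showed that an unknown reward scale forces super-logarithmic regret, and that slightly more exploration suffices. The short-memory half of our dichotomy is the counterpart of their result for serial dependence.

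We borrow several ideas. The change of measure behind the lower bounds is that of Lai and Robbins (1985), and Proposition 1 adapts the argument of Fan and Glynn (2025). Judging an arm against sub-samples of a more frequently played arm is due to Baransi et al. (2014) and Chan (2020). The latter attains the Lai–Robbins bound for independent rewards from an unknown exponential family. The role of logarithmic covariance decay for Gaussian maxima goes back to Berman (1964). Efficient estimation of a mean under fractional noise is due to Adenstedt (1974). Our estimate of the memory parameter is a two-scale version of the wavelet estimator of Abry and Veitch (1998).

## 2. Model and Preliminaries

### 2.1. The Multi-armed Bandit Framework

There are $K\ge2$ arms. The $s$-th play of arm $i$ yields
$$X_i(s)=\mu_i+Z_i(s),$$
where $\mu\in\mathbb R^K$ and $Z_1,\dots,Z_K$ are independent, centered, stationary sequences. They are Gaussian unless stated otherwise. As in Fan and Glynn (2025), an arm evolves only when it is played. An algorithm selects arms using past observations and independent randomization, without knowing the horizon. Let $N_i(T)$ be the number of plays of arm $i$ by time $T$, and let $\Delta_i=\max_j\mu_j-\mu_i$. The (pseudo-)regret is $R(T)=\sum_i\Delta_iN_i(T)$.

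Each noise has a spectral density, and we write $\mathbf f=(f_1,\dots,f_K)$. A density $f$ has autocovariance
$$r(s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm is\lambda}f(\lambda)\,d\lambda,\qquad r(0)>0 .$$
The covariance matrix $\Sigma_n$ of $n$ consecutive terms is then nonsingular, and $r(s)\to0$.

A *filter* of length $n$ is a vector $w\in\mathbb R^n$ whose entries sum to one. Write
$$\langle w,X\rangle=\sum_{s=1}^nw_sX(s),\qquad \widehat w(\lambda)=\sum_{s=1}^nw_se^{\mathrm is\lambda},\qquad \sigma_f^2(w)=\frac1{2\pi}\int|\widehat w|^2f .$$
Thus $\langle w,X\rangle$ is an unbiased estimate of the mean, with variance $\sigma_f^2(w)$. The *best filter* of length $n$ minimizes this variance. Define
$$v_f(n)=\min_w\sigma_f^2(w)=\frac1{\mathbf 1^\top\Sigma_n^{-1}\mathbf 1},\qquad n_f(x)=\min\{n:v_f(n)\le1/x\}.$$
The sequence $v_f$ is positive and decreases to zero, so $n_f(x)$ is finite and tends to infinity.

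### 2.2. Optimized Algorithms

For a sub-optimal arm $i$ and $c>0$, put
$$m_i(T,c)=n_{f_i}\!\left(\frac{2c\log T}{\Delta_i^2}\right).$$

**Definition 1.** An algorithm is *$\mathbf f$-consistent* if, under noise $\mathbf f$, we have $\mathbb E[N_i(T)]=o(T^a)$ for every $\mu$, every sub-optimal $i$ and every $a>0$. It is *$\mathbf f$-optimized* if, in addition, for every $\mu$, every sub-optimal $i$ and every $c>1$,
$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{m_i(T,c)}\le1. \tag{1}$$

For independent rewards this is the usual definition.

### 2.3. Fractional Noise

We call $f$ *fractional* with memory parameter $d<1/2$ if
$$f(\lambda)=|1-e^{\mathrm i\lambda}|^{-2d}g(\lambda),$$
where $g$ is continuous and strictly positive on $[-\pi,\pi]$. We use two results of Adenstedt (1974). First, for $g\equiv1$, the best filter of length $n$ and its variance are
$$w^{d,n}_s=\binom{n-1}{s-1}\frac{\mathrm B(s-d,\,n+1-s-d)}{\mathrm B(1-d,1-d)},\qquad v_d(n)=\frac{\kappa_d\,\Gamma(n)}{\Gamma(n+1-2d)}, \tag{2}$$
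where $\mathrm B$ is the Beta function and $\kappa_d=\Gamma(1-2d)/\mathrm B(1-d,1-d)$. Second, for general $g$,
$$v_f(n)\sim\kappa_d\,g(0)\,n^{2d-1}. \tag{3}$$

## 3. Characterization of the Optimal Regret

### 3.1. A Lai–Robbins Theorem for Stationary Rewards

**Theorem 1.**

(i) *For any $\mathbf f$-consistent algorithm, any $\mu$, any sub-optimal arm $i$ and any $c\in(0,1)$,*
$$\lim_{T\to\infty}\mathbb P\big(N_i(T)\ge m_i(T,c)\big)=1 .$$

(ii) *An $\mathbf f$-consistent algorithm exists if and only if $v_{f_i}(n)\log n\to0$ for every $i$. In that case an $\mathbf f$-optimized algorithm exists.*

**Example 1.** If $f_i$ is fractional, then by (3) every optimized algorithm satisfies
$$\mathbb E[N_i(T)]\sim\left(\frac{2\kappa_d\,g(0)\log T}{\Delta_i^2}\right)^{1/(1-2d)}. \tag{4}$$
For AR(1) noise with marginal variance $\sigma^2$ and coefficient $\phi$, this is $\frac{1+\phi}{1-\phi}\cdot 2\sigma^2\log(T)/\Delta_i^2$. For differenced standard white noise, $d=-1$ and (4) is $(24\log(T)/\Delta_i^2)^{1/3}$.

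If $d>0$, no constant inflation of exploration makes KL-UCB consistent. The inflated algorithm plays each sub-optimal arm $O(\log T)$ times almost surely (Fan and Glynn 2025), which is too few by Theorem 1(i).

**Example 2.** Let every arm have $r(s)=\log^{-\beta}(e+|s|)$ with $\beta>0$. The best filter is nonnegative (see the proof of Lemma 4), so $v_f(n)\ge r(n)$. The sample mean has variance asymptotic to $r(n)$. Hence $v_f(n)\sim\log^{-\beta}n$. For $\beta\le1$, no algorithm is consistent. For $\beta>1$, optimized algorithms have
$$\log\mathbb E[N_i(T)]\sim(2\log(T)/\Delta_i^2)^{1/\beta}.$$

Although the growth rate in (4) depends on $d$, the tail exponent does not.

**Proposition 1.** *Let $\mu_1>\mu_2>\dots>\mu_K$, and let $f_1$ be fractional. For any $\mathbf f$-optimized algorithm and any $a\in(0,1)$,*
$$\lim_{T\to\infty}\frac{\log\mathbb P(N_2(T)>aT)}{\log T}=-1 .$$

### 3.2. A UCB Template

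All our algorithms have the same form. *Epoch $k$* consists of the times $2^k<t\le2^{k+1}$. Within epoch $k$ we write
$$L=k\log2,\qquad \ell=\lceil\log k\rceil,\qquad G_k=\{\lceil(1+1/k)^j\rceil:j\ge0\}\cap[1,2^{k+1}].$$
The grid $G_k$ has $O(k^2)$ points. For $1\le x\le2^{k-1}$, let $[x]_k$ be the smallest grid point that is at least $x$. Then $[x]_k\le(1+1/k)x+1$.

An algorithm is specified by upper confidence bounds $U_{i,k}(n)$, computed from the first $n$ rewards of arm $i$ and the data available at time $2^k$. A bound that is not specified equals $+\infty$.

**Algorithm 1.** Play the arms in rotation before epoch $k_0$, a large constant depending only on $K$. At time $t$ in epoch $k\ge k_0$, play an arm maximizing
$$\min_{n\le N_i(t-1)}U_{i,k}(n).$$

**Lemma 1.** *Let arm 1 be optimal and arm $i$ sub-optimal. Fix $y\in\mathbb R$, and put $\tau_k=\inf\{n:U_{i,k}(n)<y\}$. Suppose that*
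$$\sum_k2^k\,\mathbb P\Big(\inf_nU_{1,k}(n)<y\Big)<\infty. \tag{5}$$
*Suppose also that there are $\alpha>0$ and deterministic sequences $n_k$ and $n_k'=2^{o(k)}$ such that, for large $k$,*
$$\mathbb P(\tau_k>n_k)\le2^{-\alpha k},\qquad \mathbb P(\tau_k>n_k')\le4^{-k}. \tag{6}$$
*Then $\mathbb E[N_i(T)]\le\max_{k\le\log_2T}n_k+O(1)$. In particular, (1) holds if $n_k\le(1+o(1))\,m_i(2^k,c)$.*

## 4. Robustness to a Common Unknown Dependence Structure

### 4.1. Simultaneous Optimality

**Definition 2.** The class $\mathcal C$ consists of the spectral densities satisfying at least one of the following conditions.

- (a) $\sum_s|r(s)|^q<\infty$ for some $q\in[1,\infty)$, and $\int f^{-a}<\infty$ for some $a>0$.
- (b) $r$ is convex on $\{0,1,2,\dots\}$, and $r(s)=O(\log^{-\beta}s)$ for some $\beta>1$.

By the Hausdorff–Young inequality, (a) holds whenever $\int(f^{1+a}+f^{-a})<\infty$ for some $a>0$. It therefore covers all stationary ARMA noises and all fractional noises. It also allows seasonal poles, zeros and discontinuities, and it imposes no power law at the origin. Condition (b) covers Example 2 for exactly those $\beta$ for which a consistent algorithm exists.

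**Theorem 2.** *There is an algorithm, depending only on $K$, that is $(f,\dots,f)$-optimized for every $f\in\mathcal C$.*

**Remark 1.** Fan and Glynn (2025, Section 4.3) conjecture that optimized algorithms are *pathwise convergent*: whenever the sample means converge, $N_i(T)/\log T$ converges to the Lai–Robbins constant of the design model. This would extend their mis-specification bounds to all optimized algorithms. The algorithm of Theorem 2 is a counterexample, since it is optimized for independent unit-variance rewards but has a different constant under AR(1) noise. For a change of variance alone, a counterexample is already implicit in Chan (2020).

We do not know whether $\mathcal C$ can be enlarged to all $f$ with $v_f(n)\log n\to0$.

### 4.2. The Algorithm and Key Ideas Behind Theorem 2

The algorithm needs an efficient filter and a confidence radius for it. It obtains both without estimating the covariance matrix.

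Although the best filter depends on the whole spectrum, one short list of filters contains a nearly efficient one for every spectrum in $\mathcal C$. Averaging a filter over a few time shifts barely lengthens it and never increases its variance, and the averaged filters lie close to a space of low dimension. Put
$$H=2^{k/\ell^2},\qquad W=e^{\ell^2}.$$

**Lemma 2.** *For all large $k$ there is a set $\mathcal D_k$ of $e^{O(\ell^5)}$ filters, each of length at most $2H$ and with $\|w\|_1\le W$, having the following property. For every filter $w^*$ of length $n\in G_k\cap[1,H]$ with $\|w^*\|_1\le W$, some $w\in\mathcal D_k$ of length at most $(1+1/\ell)n$ satisfies*
$$\sigma_f(w)\le\sigma_f(w^*)+\sqrt{r(0)}/W\qquad\text{for every }f.$$

The radius is read off from the most played arm. Let $j$ be such an arm at time $2^k$, and let $M=\lfloor2^k/(2K)\rfloor$. Arm $j$ has at least $2M$ rewards, and we take $k_0$ large enough that $2H\le M$. For $w\in\mathcal D_k$, slide the filter along these rewards and take half the range:
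$$Y_{j,s}(w)=\sum_uw_uX_j(s+u),\qquad \rho_k(w)=\frac12\Big(\max_{0\le s<M}Y_{j,s}(w)-\min_{0\le s<M}Y_{j,s}(w)\Big).$$
The mean $\mu_j$ cancels, so arm $j$ need not be optimal. The algorithm of Theorem 2 is Algorithm 1 with
$$U_{i,k}(n)=\min_{w\in\mathcal D_k\text{ of length }n}\Big\{\langle w,X_i\rangle+(1+3/\ell)\,\rho_k(w)\Big\}. \tag{7}$$

Lemma 3 in Appendix B shows that $\rho_k(w)$ is close to the radius $\sigma_f(w)\sqrt{2L}$ that would be used if $f$ were known. This requires only that distant windows have covariance $o(1/L)$, which is why logarithmic decay suffices.

## 5. Robustness to Arm-specific Unknown Dependence Structures

### 5.1. A Dichotomy

When the noise laws are unrelated, each arm must calibrate itself from its own few rewards. Let $\mathcal S$ (*short memory*) be the class of bounded spectral densities. Let $\mathcal L$ (*long memory*) be the class of fractional densities with $0<d<1/2$ and
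$$g(\lambda)=g(0)+O(|\lambda|^\beta)\quad\text{for some }\beta\in(0,1].$$
The class $\mathcal L$ contains fractional Gaussian noise with Hurst index above $1/2$, and the stationary invertible fractional ARIMA noises with $d>0$.

We say that $Z$ is a *sub-Gaussian linear process* if $Z(s)=\sum_{j\in\mathbb Z}\psi_{s-j}\xi_j$, where $\sum\psi_j^2<\infty$ and the $\xi_j$ are iid, centered and sub-Gaussian with unit variance. Its spectral density is $|\widehat\psi|^2$. Every Gaussian noise of Section 2 has such a representation.

**Theorem 3.** *Let $\omega(T)\to\infty$. There is an algorithm, depending only on $K$ and $\omega$, with the following property. Suppose each $Z_j$ is a sub-Gaussian linear process with $f_j\in\mathcal S\cup\mathcal L$. Then for every $\mu$ and every sub-optimal arm $i$:*

(i) *If $f_i\in\mathcal L$, with parameters $d$ and $g$, then*
$$\mathbb E[N_i(T)]\le(1+o(1))\left(\frac{2\kappa_d\,g(0)\log T}{\Delta_i^2}\right)^{1/(1-2d)}.$$

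(ii) *If $f_i\in\mathcal S$, then $\mathbb E[N_i(T)]\le\omega(T)\log T$ for all large $T$.*

For Gaussian noise, (i) matches the lower bound of Theorem 1, which applies even to algorithms that know every $f_j$. The algorithm is not told $d$, $g$ or $\beta$, nor which arms have long memory. The diverging factor in (ii) cannot be removed.

**Theorem 4.** *Let the noise be Gaussian, with $\int\log f_i>-\infty$. Suppose an algorithm is consistent for every noise vector obtained from $\mathbf f$ by adding an AR(1) spectral density to $f_i$. Then under $\mathbf f$, whenever arm $i$ is sub-optimal,*
$$N_i(T)/\log T\to\infty\quad\text{in probability}.$$

For $f_i\in\mathcal S$, the known-noise benchmark $m_i(T,c)$ is $O(\log T)$. So, among Gaussian noises in $\mathcal S\cup\mathcal L$ with $\int\log f>-\infty$, an algorithm that is consistent on the whole class can attain the known-noise benchmark at an arm *if and only if that arm has long memory*.

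### 5.2. The Algorithm and Key Ideas Behind Theorem 3

The following heuristic explains the dichotomy. An arm can mislead the algorithm by displaying the wrong mean or the wrong covariance. Over $n$ long-memory rewards, the first has probability about $\exp(-n^{1-2d})$, while the second has probability about $\exp(-n^{1-o(1)})$. At the sample size (4), the first is a power of $T$ and the second is smaller than every power of $T$, so the covariance is effectively known. With short memory the two exponents have the same order.

We now define the algorithm. Let $\bar X^{(b)}_{i,j}$ be the average of rewards $(j-1)b+1,\dots,jb$ of arm $i$, and put
$$\widehat V_i(b,m)=\frac1m\sum_{j=1}^m\Big(\bar X^{(b)}_{i,2j}-\bar X^{(b)}_{i,2j-1}\Big)^2,\qquad \chi_d=\frac8\pi\int_{\mathbb R}\frac{\sin^4(u/2)}{|u|^{2+2d}}\,du .$$
The statistic $\widehat V_i(b,m)$ uses $2bm$ rewards and does not depend on $\mu_i$. We run Algorithm 1 with two kinds of bounds, taking the smaller if both are defined at the same $n$.

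*Short-memory bound.* Fix nondecreasing positive integers $a_k\to\infty$ with $a_k\le k$ and, for large $k$, $4a_k^2\le\inf_{T\ge2^k}\omega(T)$. If
$$a_k\widehat V_i(a_k,ka_k)\le\log a_k, \tag{8}$$
let $U_{i,k}(2ka_k^2)$ be the average of the first $2ka_k^2$ rewards of arm $i$.

*Long-memory bounds.* Put $b=\lceil e^{\sqrt\ell}\rceil$ and
$$\widehat d=\frac12+\frac12\log_2\frac{\widehat V_i(2b,kb)}{\widehat V_i(b,kb)},\qquad \widetilde d=\frac{\lceil\ell^4\widehat d\,\rceil+1}{\ell^4},\qquad \widetilde g=\frac{b^{1-2\widetilde d}\,\widehat V_i(b,kb)}{\chi_{\widetilde d}} .$$
If $\widetilde d$ is defined and lies in $(0,1/2)$, then for each $n\in G_k$ with $4kb^2\le n\le e^{\ell^2}$ let
$$U_{i,k}(n)=\langle w^{\widetilde d,n},X_i\rangle+(1+2/\ell)\sqrt{2L\,\widetilde g\,v_{\widetilde d}(n)} . \tag{9}$$

## Appendix A. Proof of Theorem 1 and Related Results

Throughout the appendices, arm 1 is optimal and constants may depend on the environment. A sequence of probabilities is *negligible* if it is $O(e^{-Ak})$ for every $A$.

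**Proof of Lemma 1.** Call epoch $k$ *bad* if $\inf_nU_{1,k}(n)<y$. In an epoch that is not bad, arm $i$ is played only while it has fewer than $\tau_k$ rewards. Considering its last play in such an epoch, we get
$$N_i(T)\le2^{k_0}+\max_{k_0\le k\le\log_2T}\min(\tau_k,2^{k+1})+\sum_k2^k\,\mathbb I(k\text{ is bad}).$$
Also,
$$\min(\tau_k,2^{k+1})\le n_k+n_k'\,\mathbb I(\tau_k>n_k)+2^{k+1}\,\mathbb I(\tau_k>n_k').$$
By (5) and (6), the expectations of all the indicator terms are summable in $k$. This gives the first claim. The second follows because $m_i(T,c)$ is nondecreasing in $T$ and diverges. ∎

**A change of measure.** Let $E$ be an event determined by $X_i(1),\dots,X_i(n)$, the reward sequences of the other arms, and the algorithm's randomization. The event $\{N_i(T)\le n\}$ is of this kind, as is its intersection with any event determined by the history up to time $T$.

Suppose $\mathbb P$ and $\mathbb P'$ differ only by a shift $\delta$ in $\mu_i$. The log-likelihood ratio of these variables is Gaussian with variance $\delta^2/v_{f_i}(n)$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
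$$\mathbb P(E)\le\Phi\Big(\Phi^{-1}(\mathbb P'(E))+|\delta|\big/\sqrt{v_{f_i}(n)}\Big). \tag{10}$$

**Proof of Theorem 1(i).** Choose $\delta>\Delta_i$ with $c\delta^2<\Delta_i^2$. Put
$$n=\min\{m_i(T,c)-1,\lfloor T/2\rfloor\},\qquad E=\{N_i(T)\le n\}.$$
Let $\mathbb P'$ be the law with $\mu_i$ raised by $\delta$, under which arm $i$ is the unique optimal arm. Consistency and Markov's inequality give $\mathbb P'(E)\le T^{-1+o(1)}$. Hence $\Phi^{-1}(\mathbb P'(E))\le-(1-o(1))\sqrt{2\log T}$.

Since $n<m_i(T,c)$, we have $\delta/\sqrt{v_{f_i}(n)}\le(\delta\sqrt c/\Delta_i)\sqrt{2\log T}$. So (10) gives $\mathbb P(E)\to0$. In particular $\mathbb E[N_i(T)]\ge n/2$ for large $T$, and consistency forces $n=T^{o(1)}$. Thus $n=m_i(T,c)-1$ for large $T$, which proves (i).

**Proof of Theorem 1(ii).** By monotonicity, $v_f(n)\log n\to0$ is equivalent to $\log n_f(x)=o(x)$. We have just seen that consistency implies $m_i(T,c)=T^{o(1)}$. Every arm is sub-optimal for some $\mu$, so the condition is necessary.

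Conversely, suppose it holds. For $n\in G_k$, let $w$ be the best filter of length $n$ for $f_i$, and set
$$U_{i,k}(n)=\langle w,X_i\rangle+(1+1/\ell)\sqrt{2L\,v_{f_i}(n)} .$$
With $y=\mu_1$, the probability in (5) is at most $|G_k|\,2^{-k(1+2/\ell)}$, so (5) holds.

Fix $c>1$, and put $\epsilon=\Delta_i(1-c^{-1/2})/2$ and $n_k=[m_i(2^k,c)]_k$. For large $k$, the radius at $n_k$ is below $\Delta_i-\epsilon$. The Gaussian tail bound then gives
$$\mathbb P(\tau_k>n_k)\le\exp(-c\,\epsilon^2L/\Delta_i^2).$$
Keeping $\epsilon$ and replacing $c$ by a large constant gives $n_k'=2^{o(k)}$ as required in (6). Lemma 1 yields (1). Since $m_i(T,c)=T^{o(1)}$, the algorithm is also consistent. ∎

**Proof of Proposition 1.** The upper bound follows from consistency and Markov's inequality.

For the lower bound, fix $z>0$ and $c>1$. Let $\mathbb P'$ be the law with $\mu_1$ replaced by $\mu_2-z$. Put
$$n=\lceil c\,n_{f_1}(2c\log(T)/z^2)\rceil,\qquad E=\{N_1(T)\le n,\ N_2(T)>aT\}.$$
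By (1), consistency and Markov's inequality, $\liminf\mathbb P'(E)\ge1-1/c>0$. By (3), $1/v_{f_1}(n)\sim2c^{2-2d}\log(T)/z^2$. Applying (10) with the two laws interchanged gives
$$\liminf_{T\to\infty}\frac{\log\mathbb P(E)}{\log T}\ge-c^{2-2d}\,\frac{(z+\Delta_2)^2}{z^2}.$$
Now let $c\downarrow1$ and $z\to\infty$. ∎

## Appendix B. Proof of Theorem 2

We use throughout that $k=W^{o(1)}$ and $W=H^{o(1)}$.

**Proof of Lemma 2.** Fix $n\in G_k\cap[1,H]$, and put
$$p=4\ell^2,\qquad h=\lceil n/(p\ell)\rceil,\qquad J=2p\ell .$$
Let $u$ be the $p$-fold convolution of the uniform distribution on $\{0,\dots,h-1\}$. Let $\mathcal A$ be the set of all convolutions $u*w^*$, where $w^*$ is a filter of length $n$ with $\|w^*\|_1\le W$. Its elements are filters of length $n'=n+p(h-1)\le(1+1/\ell)n$ and norm at most $W$. Since $|\widehat u|\le1$, we have $\sigma_f(u*w^*)\le\sigma_f(w^*)$ for every $f$.

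For integers $J<|j|\le n'/2$,
$$|\widehat u(2\pi j/n')|\le\Big(\frac{n'}{2h|j|}\Big)^p\le\Big(\frac J{2|j|}\Big)^p\le2^{-p}\frac J{|j|}.$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^{n'}$ onto the discrete Fourier modes with $|j|\le J$. For $x\in\mathcal A$ and large $k$, Cauchy–Schwarz and Parseval give
$$\|x-\Pi x\|_1\le\Big(\sum_{J<|j|\le n'/2}|\widehat x(2\pi j/n')|^2\Big)^{1/2}\le W2^{-p}\sqrt{2J}\le\frac1{4W}.$$

Take a maximal subset of $\mathcal A$ whose points are at least $1/W$ apart in $\|\cdot\|_1$. Their projections are at least $1/(2W)$ apart, and lie in a ball of radius $2W$ in a normed space of dimension at most $2J+1$. Comparing volumes, there are at most $(1+8W^2)^{2J+1}=e^{O(\ell^5)}$ of them.

By maximality, every $u*w^*$ is within $1/W$ of a point $w$ of this subset. Since $\sigma_f$ is a seminorm bounded by $\sqrt{r(0)}\,\|\cdot\|_1$, this $w$ satisfies the stated inequality. Let $\mathcal D_k$ be the union of these subsets over the $O(k^2)$ values of $n$. ∎

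**Lemma 3.** *Let all arms have Gaussian noise with density $f\in\mathcal C$, and let $\epsilon>0$. Uniformly over $w\in\mathcal D_k$, the event*
$$\rho_k(w)<(1-1/\ell)\,\sigma_f(w)\sqrt{2L}-\epsilon \tag{11}$$
*has negligible probability. Moreover, for every $x>1$,*
$$\mathbb P\big(\rho_k(w)>x\,\sigma_f(w)\sqrt{2L}\big)\le2^{-(x^2-1)k}. \tag{12}$$

**Proof.** We have $\rho_k(w)\le\max_{j,s}|Y_{j,s}(w)-\mu_j|$. A union bound shows that the probability in (12) is at most $2KMe^{-x^2L}$, which proves (12).

For (11), a union bound over arms lets us treat $j$ as fixed. Write $Y_s=Y_{j,s}(w)-\mu_j$ and $\sigma=\sigma_f(w)$. Then
$$\operatorname{Cov}(Y_s,Y_{s'})=\sum_{u,u'}w_uw_{u'}\,r(s-s'+u-u').$$

*Step 1.* We claim that there are a set $S\subset\{0,\dots,M-1\}$ and a number $0<\gamma=o(1/k)$, neither depending on $w$, such that
$$|S|\ge2^k/H^3,\qquad \operatorname{Cov}(Y_s,Y_{s'})\le\gamma\quad\text{for distinct }s,s'\in S .$$

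In case (a), call a lag $t\in\mathbb Z$ *heavy* if $|r(t)|>W^{-3}$. There are $O(W^{3q})$ heavy lags. If no heavy lag lies within $2H$ of $s-s'$, the covariance is at most $W^2\cdot W^{-3}=1/W$. Each $s$ therefore conflicts with $O(HW^{3q})$ other positions, and greedy selection gives $S$.

In case (b), let $S$ consist of the multiples of $\lceil H^2\rceil$. Since $r$ is convex and tends to zero, $0\le r(t)-r(t+1)\le r(0)/(t+1)$ for $t\ge0$. Using $\sum_{u,u'}w_uw_{u'}=1$, we obtain
$$\operatorname{Cov}(Y_s,Y_{s'})\le r(\lceil H^2\rceil)+W^2\,\frac{2H\,r(0)}{H^2-2H}=O\big((\ell^2/k)^\beta\big)=o(1/k).$$

*Step 2.* Put $z=(1-1/\ell)\sqrt{2L}$. For large $k$ we have $z\sqrt\gamma\le\epsilon/2$. If $\sigma^2\le\gamma$, the right side of (11) is negative and there is nothing to prove.

Otherwise, let $\zeta$ and $(\zeta_s)_{s\in S}$ be independent standard normals. The variables $\sqrt\gamma\,\zeta+\sqrt{\sigma^2-\gamma}\,\zeta_s$ have variance $\sigma^2$ and pairwise covariance $\gamma$. Slepian's inequality (Slepian 1962) states that raising the covariances of a centered Gaussian vector, with variances fixed, makes its maximum stochastically smaller. Since $\sqrt{\sigma^2-\gamma}\ge\sigma-\sqrt\gamma$,
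$$\mathbb P\Big(\max_{s\in S}Y_s<\sigma z-\epsilon\Big)\le\mathbb P(\sqrt\gamma\,\zeta<-\epsilon/2)+\mathbb P\Big(\max_{s\in S}\zeta_s<z\Big)\le e^{-\epsilon^2/(8\gamma)}+e^{-|S|\Phi(-z)}.$$
The first term is negligible because $\gamma=o(1/k)$. So is the second, because for large $k$
$$\log\big(|S|\Phi(-z)\big)\ge L\big[1-3/\ell^2-(1-1/\ell)^2\big]-O(\log k)\ge L/\ell .$$
By symmetry, the same bound holds for $-\min_sY_s$. This proves the claim about (11). ∎

**Lemma 4.** *Let $f\in\mathcal C$. There are $\theta<1$ and $C<\infty$ such that, for large $x$, we have $\log n_f(x)\le x^\theta$ and the best filter of length $n_f(x)$ satisfies $\|w\|_1\le x^C$.*

**Proof.** The sample mean gives $v_f(n)\le\frac2n\sum_{s=0}^{n-1}|r(s)|$. This is $O(n^{-1/q})$ in case (a) and $O(\log^{-\beta}n)$ in case (b), which proves the first claim.

In case (a), put $p=2a/(1+a)$. Hölder's inequality gives
$$\int|\widehat w|^p\le\Big(\int|\widehat w|^2f\Big)^{p/2}\Big(\int f^{-a}\Big)^{1-p/2}=O\big(\sigma_f(w)^p\big).$$
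By Bernstein's inequality $\|\widehat w'\|_\infty\le n\|\widehat w\|_\infty$, we have $|\widehat w|\ge\|\widehat w\|_\infty/2$ on an arc of length $1/n$. Hence
$$\|w\|_1\le n\|\widehat w\|_\infty=O\big(n^{1+1/p}\sigma_f(w)\big).$$
Since $n_f(x)=O(x^q)$, the second claim follows.

In case (b), the best filter is nonnegative, so it has norm one. This is known (see Alfonsi et al. 2012), and we include the short proof. Let $w$ minimize $\sigma_f^2$ among nonnegative filters of length $n$, and put $\varphi(s)=\sum_uw_ur(s-u)$. The first-order conditions give $\varphi\ge\sigma_f^2(w)$ on $\{1,\dots,n\}$, with equality on the support of $w$. The function $\varphi$ is convex between consecutive support points, and nonincreasing as one moves outward from the extreme support points. So $\varphi\le\sigma_f^2(w)$ as well. Thus $\Sigma_nw$ is a multiple of $\mathbf 1$, and $w$ is the best filter. ∎

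**Proof of Theorem 2.** Fix a sub-optimal arm $i$ and $c>1$. Put
$$\epsilon=\Delta_i(1-c^{-1/4})/4,\qquad y=\mu_1-2\epsilon .$$

*Verification of (5).* For $\ell\ge3$ we have $(1+3/\ell)(1-1/\ell)\ge1+1/\ell$ and $1+3/\ell\le2$. So if the term of (7) indexed by $w$ is below $y$ for arm 1, then either (11) occurs or
$$\langle w,Z_1\rangle<-(1+1/\ell)\,\sigma_f(w)\sqrt{2L}.$$
For large $k$, the probability in (5) is therefore at most $e^{O(\ell^5)}\big(4^{-k}+2^{-k(1+2/\ell)}\big)$. This gives (5).

*Verification of (6).* Let $w^*$ be the best filter of length $m_i(2^k,c)$, padded with zeros to length $[m_i(2^k,c)]_k$. By Lemma 4, for large $k$ its length is at most $H$ and its norm is at most $W$. Lemma 2 gives a deterministic $w\in\mathcal D_k$ whose length $n_k$ and variance satisfy
$$n_k\le(1+o(1))\,m_i(2^k,c),\qquad \sigma_f(w)\sqrt{2L}\le(1+o(1))\,\Delta_i/\sqrt c .$$
By (12) with $x=c^{1/4}$, outside an event of probability $2^{-(\sqrt c-1)k}$ we have
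$$(1+3/\ell)\,\rho_k(w)\le(1+o(1))\,\Delta_ic^{-1/4}<\Delta_i-3\epsilon .$$
If also $\langle w,Z_i\rangle\le\epsilon$, then $U_{i,k}(n_k)<y$. Hence
$$\mathbb P(\tau_k>n_k)\le2^{-(\sqrt c-1)k}+\exp\big(-(1-o(1))\,c\,\epsilon^2L/\Delta_i^2\big).$$
Keeping $\epsilon$ and replacing $c$ by a large constant gives $n_k'\le2H=2^{o(k)}$ with $\mathbb P(\tau_k>n_k')\le4^{-k}$.

Lemma 1 now yields (1). Consistency follows because $m_i(T,c)=T^{o(1)}$ by Lemma 4. ∎

## Appendix C. Proof of Theorem 3

For a sub-Gaussian linear process there is $c_0>0$ such that, for every filter $w$ and $x>0$,
$$\mathbb P(|\langle w,Z\rangle|\ge x)\le2\exp\big(-c_0x^2/\sigma_f^2(w)\big). \tag{13}$$
We also use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a vector $\xi$ of iid centered sub-Gaussian variables, there is $c_1>0$, depending only on their law, such that
$$\mathbb P\big(|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi|>t\big)\le2\exp\Big(-c_1\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_{\rm op}}\Big\}\Big).$$

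**Lemma 5.** *Let $Z$ be a sub-Gaussian linear process with $f\in\mathcal S\cup\mathcal L$, and set $d=0$ if $f\in\mathcal S$. Let $V(b)=\mathbb E\,\widehat V(b,m)$. Then $V(b)=O(b^{2d-1})$, and there is $c_2>0$ such that for all $b,m$ and $\eta\in(0,1]$,*
$$\mathbb P\big(|\widehat V(b,m)-V(b)|>\eta\,b^{2d-1}\big)\le2e^{-c_2m\eta^2}. \tag{14}$$
*If $f\in\mathcal L$, then*
$$V(b)=\chi_d\,g(0)\,b^{2d-1}\big(1+O(b^{-\beta})\big). \tag{15}$$

**Proof.** The differences $D_j=\bar X^{(b)}_{2j}-\bar X^{(b)}_{2j-1}$ are obtained by applying a moving average with squared gain
$$Q_b(\lambda)=\frac{4\sin^4(b\lambda/2)}{b^2\sin^2(\lambda/2)}$$
and keeping every $2b$-th term. They form a centered stationary sequence. Its spectral density at $\vartheta$ is $(2b)^{-1}\sum Q_b(\lambda)f(\lambda)$, summed over the $\lambda\in(-\pi,\pi]$ with $2b\lambda\equiv\vartheta\pmod{2\pi}$. With $u=b\lambda$,
$$Q_b(\lambda)f(\lambda)\le Cb^{2d}\min\{|u|^{2-2d},|u|^{-2-2d}\},$$
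and the values of $u$ in the sum are $\pi$ apart. So this spectral density is uniformly $O(b^{2d-1})$. The same bound then holds for $V(b)$, and for the operator norm of the covariance matrix of $(D_1,\dots,D_m)$.

Thus $\sum_{j\le m}D_j^2$ is a quadratic form in the innovations, of rank at most $m$ and operator norm $O(b^{2d-1})$. Truncating to finitely many innovations preserves both bounds. The Hanson–Wright inequality and a passage to the limit give (14).

For (15), note that on $[-\pi,\pi]$,
$$\frac{f(\lambda)}{4\sin^2(\lambda/2)}=g(0)|\lambda|^{-2-2d}\big(1+O(|\lambda|^\beta)\big).$$
Substituting $u=b\lambda$ in $V(b)=(2\pi)^{-1}\int Q_bf$ gives
$$V(b)=\frac8\pi\,g(0)\,b^{2d-1}\int_{-\pi b}^{\pi b}\frac{\sin^4(u/2)}{|u|^{2+2d}}\big(1+O(|u/b|^\beta)\big)\,du .$$
Since $\beta\le1<1+2d$, both the error term and the omitted tails contribute $O(b^{-\beta})$ to the integral. ∎

**Lemma 6.** *Let $w=w^{d',n}$ be the filter in (2), with $0<d'<1/2$ and $n\ge2$.*

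(i) *There is an absolute constant $C$ such that $\|w\|_2^2\le C\log(n)/n$.*

(ii) *Let $Z$ be a sub-Gaussian linear process with $f\in\mathcal L$, and write $\langle w,Z\rangle=\sum_je_j\xi_j$. Uniformly for $d'$ in compact subsets of $[d,1/2)$,*
$$\sigma_f^2(w)\le g(0)\,v_{d'}(n)\big(1+O(n^{-\beta/2})\big),\qquad \sup_j|e_j|=O\Big(\sqrt{v_{d'}(n)/n}\,\log n\Big).$$

**Proof.** We can write
$$w_s=\frac{\Gamma(n)}{\Gamma(n+1-2d')\,\mathrm B(1-d',1-d')}\cdot\frac{\Gamma(s-d')}{\Gamma(s)}\cdot\frac{\Gamma(n+1-s-d')}{\Gamma(n+1-s)} .$$
This sequence is positive, symmetric and log-convex, so it is nonincreasing for $s\le(n+1)/2$. On that range, the usual bounds on ratios of Gamma functions give
$$w_s\le Cn^{d'-1}s^{-d'}\le C(ns)^{-1/2},$$
uniformly in $d'$. This proves (i).

To bound $\widehat w(\lambda)$, treat the two halves of the filter separately. In the first half, sum the terms with $s\le1/|\lambda|$ in absolute value, and apply summation by parts to the rest. Each part is $O(n^{d'-1}|\lambda|^{d'-1})$. The second half is symmetric. Hence
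$$|\widehat w(\lambda)|\le\min\{1,\,C(n|\lambda|)^{d'-1}\}. \tag{16}$$

Now let $d'\ge d$. For $|\lambda|\le n^{-1/2}$,
$$f(\lambda)\le\big(g(0)+O(n^{-\beta/2})\big)|1-e^{\mathrm i\lambda}|^{-2d'}.$$
So this range contributes at most $(g(0)+O(n^{-\beta/2}))\,v_{d'}(n)$ to $\sigma_f^2(w)$. We also have $f(\lambda)\le C|\lambda|^{-2d'}$ everywhere. By (16), the remaining range contributes $O(n^{2d'-3/2})$. Since $v_{d'}(n)$ is of exact order $n^{2d'-1}$, the first bound in (ii) follows. The second follows from
$$|e_j|\le\frac1{2\pi}\int|\widehat w|\sqrt f=O(n^{d'-1}\log n),$$
again by (16). ∎

**Proof of Theorem 3.** From now on $b=\lceil e^{\sqrt\ell}\rceil$. Thus $b=k^{o(1)}$, and $b$ eventually exceeds every power of $\ell$. Call $n$ *admissible* if $n\in G_k$ and $4kb^2\le n\le e^{\ell^2}$.

*Step 1: the estimates for an arm in $\mathcal L$.* Apply (14) with $m=kb$ and $\eta=\ell^{-5}$, together with (15). Outside an event of negligible probability,
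$$\widehat V(jb,kb)=\chi_d\,g(0)(jb)^{2d-1}\big(1+O(\ell^{-5})\big),\qquad j=1,2 .$$
Then $\widehat d=d+O(\ell^{-5})$. The function $d\mapsto\chi_d$ is positive and continuously differentiable, and $\log b=O(\sqrt\ell)$. So for large $k$,
$$d\le\widetilde d\le d+3\ell^{-4},\qquad \widetilde g=g(0)\big(1+O(\ell^{-3})\big). \tag{17}$$
In particular, $\widetilde d$ belongs to the deterministic set $F_k$ of multiples of $\ell^{-4}$ in $[d,d+3\ell^{-4}]$, which has at most four elements.

For $d'\in F_k$ and admissible $n$, put $\bar v=(1+\ell^{-2})\,g(0)\,v_{d'}(n)$. Since $n\ge k$ and $\log n\le\ell^2$, Lemma 6(ii) and (2) give, uniformly for large $k$,
$$\sigma_f^2(w^{d',n})\le\bar v=(1+o(1))\,\kappa_d\,g(0)\,n^{2d-1}. \tag{18}$$

*Step 2: condition (5) holds with $y=\mu_1-\epsilon$, for every $\epsilon>0$.*

Suppose first that $f_1\in\mathcal S$, so that $\sigma_{f_1}^2(w)\le\|f_1\|_\infty\|w\|_2^2$. The sample mean in the short-memory bound has variance $O(1/(ka_k^2))=o(1/k)$. By Lemma 6(i), each of the $O(k^2\ell^4)$ filters that can occur in (9) has variance $O(\ell^2/(kb^2))=o(1/k)$. The radii are nonnegative. By (13), the probability in (5) is negligible.

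Suppose next that $f_1\in\mathcal L$. For large $k$, the test (8) requires $\widehat V_1(a_k,ka_k)\le V(a_k)/2$, by (15). This has negligible probability by (14). It remains to treat the bounds (9) on the event (17).

Fix $d'\in F_k$ and an admissible $n$. The innovations are centered and sub-Gaussian with unit variance, so
$$\log\mathbb E\,e^{t\xi}\le\tfrac12t^2(1+C|t|)\qquad\text{for all real }t .$$
Put $\theta=\sqrt{2L/\bar v}$. By Lemma 6(ii),
$$\theta\sup_j|e_j|=O\big(\sqrt{k/n}\,\log n\big)=O(\ell^2/b)=o(1/\ell).$$
Chernoff's bound with parameter $\theta$, together with (18), gives
$$\mathbb P\Big(\langle w^{d',n},Z_1\rangle\le-(1+1/\ell)\sqrt{2L\bar v}\Big)\le e^{-2L(1+1/\ell)+L(1+o(1/\ell))}\le2^{-k(1+1/\ell)} .$$
On (17), when $\widetilde d=d'$, the radius in (9) is at least $(1+1/\ell)\sqrt{2L\bar v}$. A union bound over the $O(k^2)$ pairs $(d',n)$ proves (5).

*Step 3: part (i).* Let $f_i\in\mathcal L$ and $c>1$. Put $\epsilon=\Delta_i(1-c^{-1/2})/3$, $y=\mu_1-\epsilon$, and
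$$n_k=\Big[\big(2c\,\kappa_d\,g(0)L/\Delta_i^2\big)^{1/(1-2d)}\Big]_k .$$
Because $d>0$, we have $n_k\ge4kb^2$ for large $k$, so $n_k$ is admissible. This is the step that fails without long memory.

By (17) and (18), outside an event of negligible probability the radius at $n_k$ is at most
$$(1+o(1))\,\Delta_i/\sqrt c<\Delta_i-2\epsilon .$$
If also $\langle w^{d',n_k},Z_i\rangle\le\epsilon$ for all $d'\in F_k$, then $U_{i,k}(n_k)<y$. By (13) and (18), up to a negligible term,
$$\mathbb P(\tau_k>n_k)\le8\exp\big(-c_0\,c\,\epsilon^2L/\Delta_i^2\big).$$
Keeping $\epsilon$ and replacing $c$ by a large constant gives $n_k'=k^{O(1)}$ as required in (6). Apply Lemma 1 and let $c\downarrow1$.

*Step 4: part (ii).* Let $f_i\in\mathcal S$. Put $y=\mu_1-\Delta_i/2$ and $n_k=n_k'=2ka_k^2$. By Lemma 5 with $\eta=1$, the test (8) fails with negligible probability. By (13), the sample mean is at least $y$ with negligible probability. Thus (6) holds. Since $k\le\log(T)/\log2$ in the maximum below, Lemma 1 gives, for large $T$,
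$$\mathbb E[N_i(T)]\le\max_{k\le\log_2T}2ka_k^2+O(1)\le\omega(T)\log T .\qquad∎$$

## Appendix D. Proof of Theorem 4

Fix $\eta\in(0,1)$ and $\delta>\Delta_i$. Let
$$h(\lambda)=\frac{\eta(1-\phi^2)}{|1-\phi e^{\mathrm i\lambda}|^2}$$
be the density of an AR(1) process of variance $\eta$, with $\phi\in(0,1)$ chosen so that $h(0)=1/\eta$. Let $\mathbb P'$ be the law in which arm $i$ has mean $\mu_i+\delta$ and density $f_i+h$, with the other arms unchanged. Write $\Sigma_n$ and $\Sigma_n'$ for the covariance matrices of arm $i$ under $\mathbb P$ and $\mathbb P'$.

Since $\Sigma_n'\succeq\Sigma_n$, we have $\operatorname{tr}(\Sigma_n'^{-1}\Sigma_n)\le n$. Let $D_n$ be the Kullback–Leibler divergence of the first $n$ rewards of arm $i$ under $\mathbb P$ relative to $\mathbb P'$. Then
$$D_n\le\frac12\log\frac{\det\Sigma_n'}{\det\Sigma_n}+\frac{\delta^2}{2v_{f_i+h}(n)} .$$
By (3), $v_{f_i+h}(n)\ge v_h(n)\sim1/(\eta n)$. Szegő's theorem (Grenander and Szegő 1958) states that $n^{-1}\log\det\Sigma_n\to(2\pi)^{-1}\int\log f$ for any spectral density $f$. Hence
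$$\limsup_{n\to\infty}\frac{D_n}n\le\frac1{4\pi}\int\log\Big(1+\frac h{f_i}\Big)+\frac{\delta^2\eta}2=:e(\eta).$$

We have
$$\log(1+h/f_i)\le\log(1+\sqrt\eta/f_i)+h/\sqrt\eta .$$
The integral of the first term tends to zero as $\eta\downarrow0$, by dominated convergence and $\int\log f_i>-\infty$. The integral of the second is $2\pi\sqrt\eta$. So $e(\eta)\to0$.

Fix $A>0$, and put $n=\lfloor A\log T\rfloor$ and $E=\{N_i(T)\le n\}$. Arm $i$ is the unique optimal arm under $\mathbb P'$, so consistency gives $\mathbb P'(E)\le T^{-1+o(1)}$. The event $E$ depends on arm $i$ only through its first $n$ rewards. The data-processing inequality therefore gives
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le D_n+\log2 .$$
It follows that $\limsup_{T\to\infty}\mathbb P(E)\le A\,e(\eta)$. Letting $\eta\downarrow0$ shows that $\mathbb P(N_i(T)\le A\log T)\to0$ for every $A$. ∎
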